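# Hard Problems for Local Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modal logic with local properties has constants which say that a frame condition holds at the current world, for example that an agent's relation is transitive there, or that one agent knows at least as much as another. Balbiani, van der Hoek and Kuijer showed that many such constants have very simple axioms. We ask whether logics with such axioms are also simple to reason with, and whether they can still be axiomatized if only finite models are allowed.

For the combination of local reflexivity, local transitivity and "knows at least as much", both answers are negative. This logic has a simple axiomatization, yet its satisfiability problem is hyper-Ackermann-complete when the number of agents is unbounded. With 11 or more agents, the formulas valid on its finite models are not recursively enumerable. Both results also hold for multi-agent K4 and S4 with "knows at least as much" as the only local property.

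## 1 Introduction

In epistemic logic, a formula $\square_a\varphi$ expresses that agent $a$ knows $\varphi$, and assumptions about the agents are expressed by conditions on their accessibility relations. Truthful knowledge calls for a reflexive relation and positive introspection for a transitive one. If $b$ knows everything that $a$ knows, then $b$'s relation is included in $a$'s.

These conditions are computationally benign when they are imposed on the whole model. Multi-agent S4 is PSPACE-complete and has the finite model property [10]. If inclusions between relations are added, satisfiability is still in EXPTIME [17].

Van Ditmarsch, van der Hoek and Kooi [6, 7] proposed to let such conditions vary from world to world. They add a constant that holds exactly where the condition is met, and axiomatize it with a special inference rule. Balbiani, van der Hoek and Kuijer [2] showed that for seven familiar conditions, taken one at a time, very simple axioms can replace this rule. Their proof unravels a model into a tree and then adds the edges that the constants demand.

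That proof suggests a question. The axioms barely differ from their global counterparts, but the models it builds are usually infinite. Do the logics retain the good behaviour of the global ones? In particular, how hard is satisfiability, and what are the axioms for finite models?

We answer this for the case study of [2], transitivity, together with reflexivity and "knows at least as much". We also treat K4 and S4, where transitivity is global and only the comparison of agents is local. All three logics have simple axiomatizations, and we prove the following for each of them.

- If the number of agents is unbounded, satisfiability is complete for the hyper-Ackermannian class $\mathbf F_{\omega^\omega}$. So it is decidable, but not in multiply recursive time.
- For each fixed number of agents, satisfiability is multiply recursive. With $2j+11$ agents, where $j\ge2$, it is $\mathbf F_{\omega^j}$-hard, and hence not primitive recursive.
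- With at least 11 agents, satisfiability in finite models is undecidable. So no effective proof system captures validity on finite models.

The closest work on comparing agents, besides [2, 6, 7], is by Baltag and Smets. They axiomatized a logic that compares groups of agents over S5, and proved it decidable [3]. They later studied it over S4, where they left completeness open [4]. Our S4 logic is the fragment of theirs that concerns individual agents, so our lower bounds apply to their logic on S4 models. We know of no published complexity bounds for this fragment.

Several of our tools are borrowed. Machines that lose information were used to obtain non-primitive recursive modal logics by Gabelaia et al. [9], for products with expanding domains. Gaps between general and finite satisfiability were found by Michaliszyn et al. [13], for specially designed frame conditions. Our algorithm is a backward saturation over a well-quasi-order [1], and its data structure is a directed version of Petkovšek's letter graphs [14].

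Section 2 gives definitions and the two complexity results that we rely on. Section 3 gives the axiomatizations. In Section 4 we show that comparisons between agents can simulate stacks, which yields the lower bounds. Section 5 proves the upper bounds, and Section 6 deals with finite models.

## 2 Preliminaries

### 2.1 Modal logic with local properties

Let $\mathcal A$ be a finite non-empty set of agents. Formulas are built from atoms, $\top$ and the constants below, using $\neg$, $\vee$ and $\square_a$ for $a\in\mathcal A$. We use the standard abbreviations, and write $\boxdot_a\varphi$ for $\varphi\wedge\square_a\varphi$.

A model $M=(W,R,V)$ has a relation $R_a$ on $W$ for every agent, and $V$ assigns a set of worlds to every atom and constant. We write $R_a(w)$ for the set of $a$-successors of $w$. A set $Y\subseteq W$ is *$a$-closed* if $R_a(y)\subseteq Y$ for all $y\in Y$. Each constant stands for a property of a world $w$.

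| Constant | Property | Reading |
|---|---|---|
| $\rho_a$ | $w\in R_a(w)$ | local reflexivity |
| $\tau_a$ | $R_a(w)$ is $a$-closed | local transitivity |
| $b\preceq a$ | $R_b(w)\subseteq R_a(w)$ | $b$ knows at least as much as $a$ |

In [2] these constants are called $\vartheta_{\mathit{ref}}$, $\vartheta_{\mathit{tr}}$ and $\vartheta_{\mathit{sup}(a,b)}$.

**Definition 1.** A model is *honest* if every world at which a constant is true has the corresponding property. It is *harmonious* if the converse holds as well.

We consider three logics.

- $\mathbf{Loc}$ has all the constants, and its models are the harmonious models.
- $\mathbf{K4}^{\preceq}$ has only the constants $b\preceq a$. Its models are the harmonious ones in which every relation is transitive.
- $\mathbf{S4}^{\preceq}$ is like $\mathbf{K4}^{\preceq}$, with every relation also reflexive.

When we say that the number of agents is *unbounded*, we mean that $\mathcal A$ is part of the input.

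### 2.2 Subwords and complexity

We write $u\sqsubseteq v$ if the word $u$ can be obtained from $v$ by deleting letters, and $\varepsilon$ for the empty word.

We use the fast-growing functions $F_\alpha$ and the complexity classes $\mathbf F_\alpha$ of Schmitz [15]. These classes are closed under complement. An $\mathbf F_{\omega^j}$-hard problem, for $j\geq 1$, is not primitive recursive, and an $\mathbf F_{\omega^\omega}$-hard problem is not multiply recursive.

Let $\mathcal T$ be a finite transducer over an alphabet $\Gamma$, in which each transition either reads one letter or writes one letter. Write $x\Rightarrow y$ if $\mathcal T$ accepts a pair $(x',y')$ with $x'\sqsubseteq x$ and $y\sqsubseteq y'$. The *lossy rewriting problem* asks, given $\mathcal T$ and words $u,v$, whether $u\Rightarrow^*v$.

**Fact 1** ([5]; [11, Section 1 and Proposition 2]). *Lossy rewriting is $\mathbf F_{\omega^\omega}$-hard. For $j\ge2$, its restriction to $|\Gamma|=j+2$ is $\mathbf F_{\omega^j}$-hard.*

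A sequence of words $w_0,w_1,\dots$ is *bad* if there are no $i<j$ with $w_i\sqsubseteq w_j$. For $p,n\ge2$, let $\mathrm{Bad}(p,n)$ be the greatest length of a bad sequence over $p$ letters with $|w_i|<n^{i+1}$ for all $i$.

**Fact 2** ([16, inequality (37) and Lemma 5.1], with control function $x^2+1$). *We have $\mathrm{Bad}(p,n)\le F'_{\omega^{p-1}}((p-1)n)$, where $F'$ is the fast-growing hierarchy that starts from $x^3+x$ instead of the successor function.*

Thus $\mathrm{Bad}(p,n)$ has a multiply recursive bound for each fixed $p$. The class $\mathbf F_{\omega^\omega}$ is unaffected by this change of starting function and by elementary overhead [15, Section 4]. So it contains every problem solvable in time elementary in $\mathrm{Bad}(p,n)$ and the input size, where $p$ and $n$ are elementary in the input size.

## 3 Axiomatizations using introduction axioms

The elimination axioms are those of [2, 7]:
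$$\rho_a\to(\square_a\varphi\to\varphi),\qquad \tau_a\to(\square_a\varphi\to\square_a\square_a\varphi),\qquad (b\preceq a)\to(\square_a\varphi\to\square_b\varphi).$$
Since the properties interact, we need a few more introduction axioms than for each property separately. For all agents $a,b,c$ and all $B\subseteq\mathcal A$, we take:

- **I1.** $a\preceq a$
- **I2.** $(c\preceq b)\wedge(b\preceq a)\to(c\preceq a)$
- **I3.** $\rho_b\wedge(b\preceq a)\to\rho_a$
- **I4.** $\square_b\bot\to(b\preceq a)$
- **I5.** $\bigwedge_{b\in B}\big(\tau_b\wedge(a\preceq b)\wedge(b\preceq a)\big)\wedge\square_a\big(\square_a\bot\vee\bigvee_{b\in B}(a\preceq b)\big)\to\tau_a$

Axiom I4 and the case $B=\emptyset$ of I5 come from [2]. Axioms I1–I4 are clearly valid on harmonious models. For I5, suppose that the antecedent holds at $w$ and that $wR_ayR_az$. Then $yR_bz$ for some $b\in B$. The set $R_a(w)=R_b(w)$ is $b$-closed and contains $y$, so it contains $z$.

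Adapting the terminology of [2], we call a model *nice* if it is honest and I1–I5 hold everywhere in it. We follow the method of [2] to turn nice models into harmonious ones. We describe the added edges explicitly, because we need the description again in Section 5.

**Definition 2.** A *labelled tree* is a rooted tree in which each edge carries one agent, and each node carries a truth assignment to the atoms and constants that satisfies I1–I3. A child reached by an edge carrying $c$ is a *$c$-child*. Write $b\le_xa$ if $b\preceq a$ is true at $x$.

An *$x$-chain from $c$ to $a$* is a word $b_1\cdots b_m$ of agents, with $m\ge0$, such that every $\tau_{b_i}$ is true at $x$ and
$$c\le_xb_1\le_x\dots\le_xb_m\le_xa.$$
We define relations $S_a$ from nodes to their proper descendants, by recursion on the distance between the nodes:

> $xS_az$ if and only if there are an agent $c$, a $c$-child $y$ of $x$, and an $x$-chain $v$ from $c$ to $a$, such that $yS_vz$.

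Here $S_{b_1\cdots b_m}$ is the composition of $S_{b_1},\dots,S_{b_m}$ in that order, and $S_\varepsilon$ is the identity. The *closure* of the tree is the model with the given truth assignments and the relations $R_a=S_a\cup\{(x,x)\mid\rho_a\text{ is true at }x\}$.

By I1, every $c$-child of $x$ belongs to $S_c(x)$.

**Lemma 1.** *The closure of a labelled tree is honest.*

*Proof.* For $\rho_a$ this holds by definition. If $b\le_xa$, then every $x$-chain to $b$ is an $x$-chain to $a$, by I2. Together with I3 this gives $R_b(x)\subseteq R_a(x)$.

Suppose that $\tau_a$ is true at $x$ and $xR_azR_az'$. If either edge is a loop, then $xR_az'$. Otherwise, let the chain $v$ witness $xS_az$. Then $va$ is a chain that witnesses $xS_az'$. ∎

**Lemma 2.** *Every pointed nice model is bisimilar, with respect to both atoms and constants, to a pointed harmonious model.*

*Proof.* Unravel the nice model $M$ from the given world. The nodes are the paths $w_0c_1w_1\cdots c_nw_n$ of $M$. Such a node $x$ receives the truth assignment of its last world $\bar x$. We show that the closure of this tree is as required.

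The map $x\mapsto\bar x$ satisfies the condition that edges of $M$ lift to edges of the closure, since they lift to tree edges. Loops of the closure map to loops of $M$, since $M$ is honest. For a bisimulation it remains to show that $xS_az$ implies $\bar z\in R_a(\bar x)$ in $M$. We use induction on the distance from $x$ to $z$. Take a $c$-child $z_0$ and a chain $b_1\cdots b_m$ with $z_0S_{b_1}z_1\cdots S_{b_m}z_m=z$, and put $b_0=c$. Then $\bar z_0\in R_{b_0}(\bar x)$. For $i\ge1$, the set $R_{b_i}(\bar x)$ is $b_i$-closed and includes $R_{b_{i-1}}(\bar x)$. So the induction hypothesis gives $\bar z_i\in R_{b_i}(\bar x)$ for each $i$ in turn. Finally, $R_{b_m}(\bar x)\subseteq R_a(\bar x)$.

By Lemma 1, harmony follows if each property fails wherever its constant is false. For $\rho_a$ this is immediate.

If $b\preceq a$ is false at $x$, then $x$ has a $b$-child $y$, by I4. Only the empty chain could witness $xS_ay$, and it would require $b\le_xa$. So $y\in R_b(x)\setminus R_a(x)$.

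If $\tau_a$ is false at $x$, let $B$ be the set of agents $b$ such that $\tau_b$ is true at $x$ and $a\le_xb\le_xa$. By I5, $x$ has an $a$-child $y$ that has an $a$-child $z$, such that $a\not\le_yb$ for all $b\in B$. A chain witnessing $xS_az$ would consist of a single agent $b\in B$ with $yS_bz$. That requires $a\le_yb$. So $R_a(x)$ is not $a$-closed. ∎

**Corollary 1.** *The following systems are sound and strongly complete.*

1. *For $\mathbf{Loc}$: $\mathbf K$ with the three elimination axioms and I1–I5.*
2. *For $\mathbf{K4}^\preceq$: $\mathbf{K4}$ with the elimination axiom for $\preceq$, I1, I2 and I4.*
3. *For $\mathbf{S4}^\preceq$: $\mathbf{S4}$ with the elimination axiom for $\preceq$, I1 and I2.*

*Proof.* Soundness is clear from the above. The elimination axioms make the canonical model honest, by the usual argument. In case 1 this model is therefore nice. In cases 2 and 3 we make it nice by declaring every $\tau_a$ true everywhere, and every $\rho_a$ true nowhere (case 2) or everywhere (case 3). Now apply Lemma 2. The resulting model is transitive in case 2, and reflexive and transitive in case 3, because it is harmonious. ∎

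## 4 Case study: knowing at least as much

The axioms for $\mathbf{S4}^\preceq$ say only that $\preceq$ is a preorder along which knowledge transfers. To see why this logic is nevertheless hard, suppose that $\square_ap$ and $b\preceq a$ hold at a world. Positive introspection gives $\square_a\square_ap$, and hence $\square_b\square_ap$. At a $b$-successor where $c\preceq b$ holds we obtain $\square_c\square_b\square_ap$, and so on.

The boxes thus form a stack of agents. A step along the relation of an agent that lies deeper in the stack preserves that agent's box and everything below it, but loses what is above it. Two disjoint sets of agents give two such stacks.

### 4.1 Stack programs

Let $\Lambda_1,\Lambda_2$ be disjoint finite alphabets with designated letters $\beta_i\in\Lambda_i$. We write stacks with the top on the left. For a stack $s$ and a letter $a$, let $s{\downarrow}a$ be the longest suffix of $s$ that begins with $a$, or $\varepsilon$ if there is none.

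**Definition 3.** A *program* is a finite directed graph whose vertices are called *lines*. It has an initial line $\ell_0$ and a set of final lines. Each line carries an instruction $\mathsf{push}(b)$ or $\mathsf{seek}(b)$, with $b\in\Lambda_1\cup\Lambda_2$.

A *configuration* is a triple $(\ell,s_1,s_2)$ with $s_i\in\Lambda_i^*$. It is *live* if neither stack is empty. Only live configurations have successors. These are obtained by executing the instruction of $\ell$ and following any edge $\ell\to\ell'$. For $b\in\Lambda_i$, $\mathsf{push}(b)$ replaces $s_i$ by $bs_i$, and $\mathsf{seek}(b)$ replaces $s_i$ by $s_i{\downarrow}b$.

The initial configuration is $(\ell_0,\beta_1,\beta_2)$. The program *accepts* if it can reach a live configuration with a final line. It is *bounded* if it can reach only finitely many configurations.

We consider only programs that never push a letter directly on top of the same letter. We also assume that each line has a colour $e(\ell)\in\{e_0,e_1\}$, with adjacent lines coloured differently. This can be arranged by recording the parity of the number of steps in the line, which affects neither acceptance nor boundedness.

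### 4.2 From programs to formulas

Given a program $\Pi$, our agents are the letters of $\Lambda_1\cup\Lambda_2$ and three further agents $e_0,e_1,g$. We use an atom $r_\ell$ for each line, and atoms $p_1,p_2$ which indicate that the stacks are non-empty.

Suppose that the instruction of $\ell$ concerns $b\in\Lambda_i$. If it is $\mathsf{seek}(b)$, let
$$\mathit{op}_\ell=(e(\ell)\preceq b)\wedge\bigwedge_{a\in\Lambda_{3-i}}(e(\ell)\preceq a).$$
If it is $\mathsf{push}(b)$, let $\mathit{op}_\ell$ be the same formula with the additional conjunct
$$\bigwedge_{a\in\Lambda_i\setminus\{b\}}\big((b\preceq a)\wedge\neg(a\preceq b)\big).$$
Let $\chi$ be the conjunction of $e_0\preceq g$, $e_1\preceq g$, the formulas $\neg(r_\ell\wedge p_1\wedge p_2)$ for all final lines $\ell$, and the formulas
$$r_\ell\wedge p_1\wedge p_2\ \to\ \mathit{op}_\ell\wedge\bigwedge_{\ell\to\ell'}\lozenge_{e(\ell)}r_{\ell'}$$
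for all lines $\ell$. Finally, put
$$\varphi_\Pi=r_{\ell_0}\wedge\boxdot_{\beta_1}p_1\wedge\boxdot_{\beta_2}p_2\wedge\boxdot_g\chi.$$

**Lemma 3.** *Suppose that $\varphi_\Pi$ holds at a world $w$ of a harmonious model $M$, and that all relations are locally transitive at all worlds of $G=\{w\}\cup R_g(w)$. Then $\Pi$ does not accept. If $M$ is finite, then $\Pi$ is also bounded.*

*Proof.* The set $G$ is $g$-closed and $\chi$ holds throughout it. So it is also $e_0$-closed and $e_1$-closed.

Say that $x\in G$ *matches* a live configuration $(\ell,s_1,s_2)$ if $r_\ell$ holds at $x$ and, for each $i$, writing $s_i=a_1\cdots a_n$, there are sets
$$x\in Y_1\subsetneq Y_2\subsetneq\dots\subsetneq Y_n\subseteq V(p_i)$$
such that each $Y_j$ is $a_j$-closed. We show that every reachable live configuration has a match. The world $w$ matches the initial one, using the sets $\{w\}\cup R_{\beta_i}(w)$.

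Let $x$ match $(\ell,s_1,s_2)$, and consider a live successor with line $\ell'$. Since $r_\ell\wedge p_1\wedge p_2$ holds at $x$, so does $\mathit{op}_\ell$, and some $y\in R_{e(\ell)}(x)\subseteq G$ satisfies $r_{\ell'}$. We find sets for $y$, one stack at a time.

- If the instruction does not concern this stack, then $y\in R_{a_1}(x)\subseteq Y_1$. We keep the same sets.
- If it is $\mathsf{seek}(b)$, let $j$ be least with $a_j=b$. Then $y\in R_b(x)\subseteq Y_j$. We keep $Y_j,\dots,Y_n$.
- If it is $\mathsf{push}(b)$, then $b\neq a_1$, so $y\in R_b(x)\subsetneq R_{a_1}(x)\subseteq Y_1$. We add the $b$-closed set $R_b(x)$ at the front.

So $y$ matches the successor. A match for a configuration with a final line would violate $\chi$, so $\Pi$ does not accept. If $M$ is finite, the strict inclusions bound the stacks of reachable live configurations by $|W|$. Every other reachable configuration is a successor of a live one, so $\Pi$ is bounded. ∎

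**Lemma 4.** *If $\Pi$ does not accept, then $\varphi_\Pi$ has a reflexive, transitive and harmonious model. If $\Pi$ is also bounded, this model can be taken finite.*

*Proof.* The worlds are the reachable configurations $x$, together with an *idle copy* $x^\circ$ of each. An idle copy has the same stacks, but no line and no successors. Write $s_i(x)$ for the $i$-th stack of a world $x$. Put $h_i(x)=b\,s_i(x)$ if $x$ is a live configuration whose instruction is $\mathsf{push}(b)$ with $b\in\Lambda_i$. Otherwise put $h_i(x)=s_i(x)$. The relations are as follows.

- For $a\in\Lambda_i$, let $xR_ay$ if and only if $h_i(x){\downarrow}a$ is a suffix of $h_i(y)$.
- For $e\in\{e_0,e_1\}$, let $R_e(x)$ consist of $x$ and, if $x$ has a line of colour $e$, the successors of $x$.
- Let $R_g$ be the universal relation.

All these relations are reflexive. The relation $R_e$ is transitive because colours alternate. For $a\in\Lambda_i$, if $h_i(x){\downarrow}a$ is a suffix of $h_i(y)$, then it is a suffix of $h_i(y){\downarrow}a$, since it is empty or begins with $a$. So $R_a$ is transitive too.

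Make $r_\ell$ true at the configurations with line $\ell$, make $p_i$ true where $s_i\ne\varepsilon$, and interpret the constants harmoniously. At the initial configuration $h_i{\downarrow}\beta_i$ is non-empty, so $\boxdot_{\beta_i}p_i$ holds there.

It remains to check $\chi$ everywhere. The formula $r_\ell\wedge p_1\wedge p_2$ holds exactly at the live configurations $x$ with line $\ell$. For such an $x$ the line is not final, and the required successors exist. We check $\mathit{op}_\ell$, where the instruction concerns $b\in\Lambda_i$.

Let $y$ be a successor of $x$. For either kind of instruction we have $s_i(y)=h_i(x){\downarrow}b$ and $s_{3-i}(y)=h_{3-i}(x)$. Since $s_j(y)$ is always a suffix of $h_j(y)$, we get $xR_by$, and $xR_ay$ for all $a\in\Lambda_{3-i}$. Together with reflexivity, this proves the conjuncts about $e(\ell)$.

If the instruction is $\mathsf{push}(b)$ and $a\in\Lambda_i\setminus\{b\}$, then $h_i(x){\downarrow}b=b\,s_i(x)$, while $h_i(x){\downarrow}a$ is a suffix of $s_i(x)$. Hence $R_b(x)\subseteq R_a(x)$ and $x^\circ\in R_a(x)\setminus R_b(x)$. ∎

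For $\mathbf{Loc}$ we add the conjunct $\boxdot_g\bigwedge_{a}\tau_a$ to $\varphi_\Pi$. Any unused agents can be given the identity relation. The two lemmas then give the following.

**Corollary 2.** *In each of the three logics, $\varphi_\Pi$ is satisfiable if and only if $\Pi$ does not accept. It has a finite model if and only if $\Pi$ is bounded and does not accept.*

### 4.3 Lossy rewriting

Given an alphabet $\Gamma$, let $\Lambda_i$ consist of a copy of $\Gamma$ and two further letters $\#_i$ and $\beta_i$. The formula $\varphi_\Pi$ then uses $2|\Gamma|+7$ agents. Omitting the index $i$, we say that the stack $\#m_1\#m_2\cdots\#m_n\#\beta$ *stores* the word $m_1\cdots m_n\in\Gamma^*$. We use three macros on stack $i$.

| Macro | Instructions | Effect on the stored word |
|---|---|---|
| $\mathsf{put}_i(m)$ | $\mathsf{push}(m)$, $\mathsf{push}(\#)$ | adds $m$ at the front |
| $\mathsf{get}_i(m)$ | $\mathsf{seek}(m)$, $\mathsf{seek}(\#)$ | removes the first $m$ and all letters before it |
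| $\mathsf{clear}_i$ | $\mathsf{seek}(\beta)$, $\mathsf{push}(\#)$ | makes it empty |

If the stored word contains no $m$, then $\mathsf{get}_i(m)$ empties the stack, so the run ends in a configuration that is not live. Our programs begin with $\mathsf{clear}_1,\mathsf{clear}_2$ and push only through these macros. So they never push a letter on top of itself.

**Theorem 1.** *Satisfiability in each of $\mathbf{Loc}$, $\mathbf{K4}^\preceq$ and $\mathbf{S4}^\preceq$ is $\mathbf F_{\omega^\omega}$-hard when the number of agents is unbounded. For $j\ge2$, it is $\mathbf F_{\omega^j}$-hard with $2j+11$ or more agents.*

*Proof.* Take an instance $\mathcal T,u,v$ of lossy rewriting. We may assume $u\ne v$. The program first stores $u$ on stack 1. It then performs one or more rounds of the following form.

1. Do $\mathsf{clear}_2$.
2. Follow a path of $\mathcal T$ from an initial to a final state, doing $\mathsf{get}_1(m)$ when it reads $m$ and $\mathsf{put}_2(m)$ when it writes $m$.
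3. Do $\mathsf{clear}_1$.
4. Any number of times, choose $m$ and do $\mathsf{get}_2(m)$, $\mathsf{put}_1(m)$.

After the last round it applies $\mathsf{get}_1$ to the letters of $v$ in order, and enters a final line.

A sequence of $\mathsf{get}$ operations succeeds exactly if it spells a subword of the stored word. Steps 2 and 4 each store the letters in the reverse of the order in which they are produced. So a round can change the word on stack 1 from $x$ to $y$ exactly if $x\Rightarrow y$. The last phase checks that $v$ is a subword of the result. Hence the program accepts if and only if $u\Rightarrow^*v$.

The program and its formula can be constructed in polynomial time. The theorem follows from Fact 1 and Corollary 2. ∎

## 5 A decision procedure

To decide satisfiability, we try to build a labelled tree from the root downwards. A node inherits obligations of the form $\square_{b_1}\cdots\square_{b_m}\psi$ from its ancestors. For each $\psi$ these form a set of words, which need not come from a single stack and may be infinite. Fact 2 does not apply to such sets.

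The main idea of this section is that each set that actually arises can be described by a single word over a larger alphabet, and that these descriptions change monotonically with respect to $\sqsubseteq$.

### 5.1 Records

Fix a formula $\varphi$ and let $k=|\mathcal A|$. Let $\gamma$ be the conjunction of all instances of I1–I5. For $\mathbf{K4}^\preceq$ add every $\tau_a$ as a conjunct, and for $\mathbf{S4}^\preceq$ add every $\tau_a$ and $\rho_a$. By Lemma 2, $\varphi$ is satisfiable in the logic if and only if it holds somewhere in an honest model in which $\gamma$ holds everywhere.

Let $\mathit{Sub}$ consist of the subformulas of $\varphi$ and $\gamma$, which include all the constants. Let $\Psi$ be the set of formulas $\psi$ such that $\square_a\psi\in\mathit{Sub}$ for some $a$. A *type* is a set $t\subseteq\mathit{Sub}$ that respects the Boolean connectives, contains $\gamma$, and contains $\psi$ whenever it contains $\rho_a$ and $\square_a\psi$. Let $\nu$ be the number of types. The constants in a type $t$ define a preorder $\le_t$ on agents. When $t$ is understood, we write ${\uparrow}c=\{a\mid c\le_ta\}$.

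**Definition 4.** Let $\Sigma$ be the set of triples $(C,B,f)$ with $C\subseteq B\subseteq\mathcal A$ and $f\in\{0,1\}$. A letter is *flagged* if $f=1$. A *record* is a word
$$u=(C_1,B_1,f_1)\cdots(C_n,B_n,f_n)$$
over $\Sigma$. For positions of $u$, write $j\rhd i$ if $j>i$ and $B_j\cap C_i\neq\emptyset$. The language $L(u)\subseteq\mathcal A^*$ is the union of all sets $C_{j_1}^*\cdots C_{j_r}^*$ such that $r\ge1$, $j_1\rhd\dots\rhd j_r$ and $f_{j_r}=1$.

A record $u$ for $\psi$ represents the obligation that $\psi$ holds at the end of every path whose agents spell a word of $L(u)$. Moving to a child removes some letters from the record and adds others.

For $G\subseteq\mathcal A$, take the least set of positions that contains every $i$ with $C_i\cap G\ne\emptyset$, and that contains $i$ whenever it contains some $j\rhd i$. We call these positions *kept*, and write $u|G$ for the subword that they form.

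For a type $t$, an agent $c$ and $\psi\in\Psi$, partition $\{b\in{\uparrow}c\mid\tau_b\in t\}$ into classes of $\le_t$-equivalent agents. List the classes in a fixed order in which greater classes precede smaller ones. Replace each class $C$ by the letter $(C,{\uparrow}b,f)$, where $b\in C$, and where $f=1$ if and only if $\square_a\psi\in t$ for some $a\in{\uparrow}b$. Call the resulting record $\mathit{new}(t,c,\psi)$.

**Definition 5.** A *state* is a pair $(t,\mathbf u)$, where $t$ is a type and $\mathbf u$ assigns a record $u_\psi$ to each $\psi\in\Psi$. A state $(t',\mathbf u')$ is a *$c$-successor* of it if
$$u'_\psi=(u_\psi|{\uparrow}c)\cdot\mathit{new}(t,c,\psi)\quad\text{for all }\psi\in\Psi,$$
and $\psi\in t'$ whenever $\square_a\psi\in t$ and $a\in{\uparrow}c$. Here ${\uparrow}c$ is computed in $t$.

Let $U_0$ consist of the states in which $u_\psi$ has a flagged letter for some $\psi\notin t$. Let $U_{n+1}$ consist of $U_n$ and the states $(t,\mathbf u)$ for which there is a formula $\square_c\xi\in\mathit{Sub}\setminus t$ such that every $c$-successor whose type omits $\xi$ lies in $U_n$. Put $U=\bigcup_nU_n$.

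**Lemma 5.** *If $\varphi$ is satisfiable, then some state with empty records, whose type contains $\varphi$, lies outside $U$.*

*Proof.* Take an honest model in which $\gamma$ holds everywhere and $\varphi$ holds somewhere. Given $\psi$ and a record for it, define sets of worlds $X_j$ by recursion on the position $j$. Let $X_j$ be the largest set such that

- $X_j$ is $a$-closed for all $a\in C_j$;
- $X_j\subseteq X_i$ whenever $j\rhd i$;
- $\psi$ holds throughout $X_j$ if $f_j=1$.

It exists because these conditions are preserved by unions. Say that $w$ *realizes* $(t,\mathbf u)$ if $t$ is the set of formulas of $\mathit{Sub}$ true at $w$, and $w$ belongs to all the sets $X_j$ of all the records $u_\psi$. A realized state is not in $U_0$.

Suppose that $w$ realizes $(t,\mathbf u)$ and $wR_cw'$. We show that $w'$ realizes a $c$-successor. The condition on its type follows from honesty. Now fix $\psi$ and consider $u'_\psi$.

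The kept positions of $u_\psi$ are closed under $\rhd$, so they have the same sets $X_i$ in $u'_\psi$ as in $u_\psi$. If $a\in C_i\cap{\uparrow}c$, then $w'\in R_a(w)\subseteq X_i$. Since $j\rhd i$ implies $X_j\subseteq X_i$, it follows that $w'\in X_i$ for every kept position $i$.

For the new positions $j$, we show by induction that $R_b(w)\subseteq X_j$ for $b\in C_j$. By honesty, the set $Y=R_b(w)$ does not depend on the choice of $b\in C_j$, is $b$-closed for each such $b$, and is included in $R_a(w)$ for all $a\in B_j$. In particular, $\psi$ holds throughout $Y$ if $f_j=1$. If $j\rhd i$, choose $a\in B_j\cap C_i$. Then $Y\subseteq R_a(w)\subseteq X_i$. The second inclusion follows from $w\in X_i$ if $i$ is a kept position, and from the induction hypothesis if $i$ is new. So $Y\subseteq X_j$, and $w'\in R_c(w)\subseteq Y$.

If $\square_c\xi\in\mathit{Sub}\setminus t$, we can choose $w'$ so that $\xi$ fails there. By induction on $n$, therefore, no realized state lies in $U_n$. A world satisfying $\varphi$ realizes its own type with empty records. ∎

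**Lemma 6.** *If some state whose type contains $\varphi$ lies outside $U$, then $\varphi$ is satisfiable.*

*Proof.* A state has finitely many successors. So if $(t,\mathbf u)\notin U$ and $\square_c\xi\in\mathit{Sub}\setminus t$, it has a $c$-successor outside $U$ whose type omits $\xi$. Starting from the given state, build a tree by giving each node such a $c$-child for each such formula. Write $t(x)$ and $u_\psi(x)$ for the type and records of a node $x$. Make an atom or constant true at $x$ if it belongs to $t(x)$, and take the closure, which is honest by Lemma 1.

Let $y$ be a $c$-child of $x$ and let $v$ be an $x$-chain from $c$ to $a$. We first prove two observations.

1. If $\square_a\psi\in t(x)$ and $v\ne\varepsilon$, then $v\in L(u_\psi(y))$.
2. If $av'\in L(u_\psi(x))$, then $vv'\in L(u_\psi(y))$.

If $v\neq\varepsilon$, it passes through a strictly increasing sequence of classes. These give new positions $i_1\rhd\dots\rhd i_l$ of $u_\psi(y)$, with $v\in C_{i_1}^*\cdots C_{i_l}^*$ and $a\in B_{i_l}$. In (1), the position $i_l$ is flagged, which proves the claim.

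For (2), let $j_1\rhd\dots\rhd j_r$ witness $av'\in L(u_\psi(x))$. By dropping unused positions at the start, we may assume that the first letter $a$ is taken from $C_{j_1}$. Then $v'\in C_{j_1}^*\cdots C_{j_r}^*$. Since $a\in{\uparrow}c$, all these positions are kept. This settles the case $v=\varepsilon$. Otherwise $i_l\rhd j_1$ in $u_\psi(y)$, and we join the two sequences of positions.

Next, we claim:

3. If $v\in L(u_\psi(x))$ and $xS_vz$, then $\psi\in t(z)$.

We use induction on the distance from $x$ to $z$. If $v=\varepsilon$, then $z=x$ and $u_\psi(x)$ has a flagged letter. The state at $x$ is not in $U_0$, so $\psi\in t(x)$. If $v=av'$, Definition 2 gives a $c$-child $y$ and an $x$-chain $v''$ from $c$ to $a$ such that $yS_{v''v'}z$. By (2), the induction hypothesis applies to $y$.

Finally, a formula of $\mathit{Sub}$ is true at $x$ if and only if it belongs to $t(x)$, by induction on formulas. The Boolean cases are immediate, and a box outside $t(x)$ is refuted at a child. So suppose that $\square_a\psi\in t(x)$ and $xR_az$. If $z=x$, then $\rho_a\in t(x)$, so $\psi\in t(x)$. Otherwise $yS_vz$ for a $c$-child $y$ and an $x$-chain $v$ from $c$ to $a$. If $v=\varepsilon$, then $\psi\in t(z)$ by the definition of a successor. If $v\neq\varepsilon$, then $\psi\in t(z)$ by (1) and (3).

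Thus $\gamma$ holds everywhere, and $\varphi$ holds at the root. ∎

### 5.2 Bounding the search

We now need to know how soon the sequence $U_0\subseteq U_1\subseteq\cdots$ becomes constant. The point of the next lemma is that, however many positions of a record we wish to keep, $k$ further positions suffice to keep them.

**Lemma 7.** *Let $G\subseteq\mathcal A$.*

1. *If $u\sqsubseteq u'$, then $u|G\sqsubseteq u'|G$.*
2. *If $v\sqsubseteq u|G$, there is a record $u_0\sqsubseteq u$ with $v\sqsubseteq u_0|G$ and $|u_0|\le|v|+k$.*

*Proof.* An embedding of $u$ into $u'$ preserves letters and $\rhd$, so it sends kept positions to kept positions. This proves (1).

For (2), select kept positions of $u$ that spell $v$. For each agent $a$, also select the last kept position $j_a$ with $a\in B_{j_a}$, if there is one. Let $u_0$ consist of the selected positions. We show, from right to left, that each of them is kept in $u_0$. A selected position $i$ is kept in $u$. So either $C_i\cap G\ne\emptyset$, and we are done, or there are a kept position $j>i$ of $u$ and an agent $a\in B_j\cap C_i$. In that case $j_a\ge j$, so $j_a\rhd i$, and $j_a$ is kept in $u_0$ by the induction hypothesis. ∎

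Order states by $(t,\mathbf u)\le(t',\mathbf u')$ if $t=t'$ and $u_\psi\sqsubseteq u'_\psi$ for all $\psi$. The *size* of a state is the greatest length of its records. Let $d=(k+1)\nu$.

**Lemma 8.** *Each $U_n$ is upward closed, and each of its members lies above a member of size at most $d^n$.*

*Proof.* We use induction on $n$. For $U_0$, upward closure is clear, and it suffices to retain one flagged letter.

The types of the $c$-successors of a state depend only on its type. Their records depend monotonically on its records, by Lemma 7(1). So $U_{n+1}$ is upward closed if $U_n$ is.

Let $(t,\mathbf u)\in U_{n+1}\setminus U_n$, as witnessed by $\square_c\xi$. It has at most $\nu$ $c$-successors whose type omits $\xi$. Below each of them, choose a member of $U_n$ of size at most $d^n$. Its record for $\psi$ has the form $vv'$, with $v\sqsubseteq u_\psi|{\uparrow}c$ and $v'\sqsubseteq\mathit{new}(t,c,\psi)$. For this $v$, Lemma 7(2) selects at most $d^n+k$ positions of $u_\psi$.

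Delete from each $u_\psi$ the positions that are not selected for any of these successors. The resulting state has size at most $\nu(d^n+k)\le d^{n+1}$. By Lemma 7(1), each of its $c$-successors whose type omits $\xi$ lies above the corresponding chosen member of $U_n$. So the state belongs to $U_{n+1}$. ∎

**Theorem 2.** *Satisfiability in each of $\mathbf{Loc}$, $\mathbf{K4}^\preceq$ and $\mathbf{S4}^\preceq$ is $\mathbf F_{\omega^\omega}$-complete when the number of agents is unbounded. For each fixed number of agents it is decidable in multiply recursive time.*

*Proof.* Hardness is Theorem 1. For the upper bounds, suppose that $U_0\subsetneq\dots\subsetneq U_N$. By Lemma 8, for $1\le i\le N$ there is a state $\sigma_i\in U_i\setminus U_{i-1}$ of size at most $d^i$. By upward closure, $\sigma_i\not\le\sigma_j$ whenever $i<j$.

Number the types from $1$ to $\nu$, write $\Psi=\{\psi_1,\dots,\psi_m\}$, and fix a letter $\lambda\in\Sigma$. Encode a state whose type has number $q$ by the word
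$$\lambda^q\,\#\,\lambda^{\nu-q}\,\#\,u_{\psi_1}\#\cdots\#\,u_{\psi_m}.$$
All codes have the same number of separators, so one is a subword of another exactly if the corresponding states are ordered by $\le$. The codes of $\sigma_1,\dots,\sigma_N$ therefore form a bad sequence. The code of $\sigma_i$ has length at most $(\nu+2m+1)d^i$. Hence
$$N\le\mathrm{Bad}\big(|\Sigma|+1,\ (\nu+2m+2)d\big).$$
Both arguments are elementary in the input size, and $|\Sigma|=2\cdot3^k$ depends only on $k$.

Membership in $U_n$ can be decided by recursion on Definition 5. By Lemma 8, we can test whether $U_{n+1}=U_n$ by comparing the two sets on states of size at most $d^{n+1}$. Once they are equal, $U=U_n$. The algorithm finds the least such $n$, and checks whether some state with empty records, whose type contains $\varphi$, lies outside $U_n$.

This is correct by Lemmas 5 and 6. It takes time elementary in $n$ and the input size, so both upper bounds follow from Fact 2. ∎

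It also follows that no multiply recursive function bounds the size of shortest proofs in the systems of Corollary 1, uniformly in the number of agents. Otherwise an exhaustive search for proofs would contradict Theorem 1.

## 6 Finite models

The infinite models in Lemma 2 cannot be avoided, even for two S4 agents. Consider
$$\boxdot_a\big(\lozenge_a(b\preceq a)\wedge\lozenge_b\neg(b\preceq a)\big).$$
Take two worlds and let all relations be universal. Make every $\rho_c$, $\tau_c$ and $c\preceq c$ true at both worlds, make $b\preceq a$ true at exactly one, and make all other constants false. This model is nice and satisfies the formula. By Lemma 2, the formula is satisfiable in $\mathbf{S4}^\preceq$.

Now suppose that it holds at a world $w$ of a transitive harmonious model, and take $x\in\{w\}\cup R_a(w)$. There is a world $y\in R_a(x)$ where $b\preceq a$ holds, and a world $x'\in R_b(y)$ where it fails. Since $R_b(y)\subseteq R_a(y)\subseteq R_a(x)$, we have $x'\in R_a(x)$, and both $R_a(x')$ and $R_b(x')$ are included in $R_a(x)$. But $R_b(x')\not\subseteq R_a(x')$, so $R_a(x')\subsetneq R_a(x)$. We can repeat this step indefinitely, so the model is infinite.

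The finite models therefore validate additional formulas. We now show that, with enough agents, these formulas cannot be enumerated. The restarting technique in the next lemma comes from the undecidability proofs for boundedness of reset nets and lossy counter machines [8, 12].

**Lemma 9.** *Boundedness is undecidable for programs without final lines that are built from the macros of Section 4.3 with $\Gamma=\{0,1\}$.*

*Proof.* Let $Z$ be a deterministic Turing machine with tape symbols $0,1$ and cells $0,1,2,\dots$. It starts on cell $0$ of a tape filled with zeros, moves at every step, and never moves left from cell $0$. It is undecidable whether such a machine visits finitely many cells. Indeed, a machine can be made to count its steps, after which it uses finite space exactly if it halts.

The program keeps the state of $Z$ and the scanned symbol in its line. Stack 1 stores the cells to the left of the head, and stack 2 stores finitely many cells to its right, in both cases nearest first. Initially both stored words are empty.

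To write $m$ and move left, the program chooses $m'$, does $\mathsf{get}_1(m')$ and $\mathsf{put}_2(m)$, and continues with $m'$ as the scanned symbol. Moving right is symmetric. If $Z$ halts, the program stops. Whenever $Z$ is about to move right, the program may instead *restart*:

1. Do $\mathsf{clear}_2$ and $\mathsf{put}_2(0)$.
2. Any number of times, choose $m'$ and do $\mathsf{get}_1(m')$, $\mathsf{put}_2(0)$.
3. Do $\mathsf{clear}_1$, and return to the initial state of $Z$, scanning $0$.

A run thus consists of rounds. Each begins with stored words $\varepsilon$ and $0^n$ for some $n$, which we call the *width* of the round. Simulating a move never increases the total number of stored letters, and a restart increases it by at most one. Say that a letter is *lost* if it is skipped by a $\mathsf{get}$ or erased by a $\mathsf{clear}$. The round after one of width $n$ has width at most $n+1$, and at most $n$ if a letter was lost.

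Suppose that $Z$ visits infinitely many cells. In a round of width $n$, the program can simulate $Z$ without loss until it is about to move right from cell $n$. It can then restart with width $n+1$. So the program is unbounded.

Suppose instead that $Z$ stays within cells $0,\dots,N$. In a round of width $N$, the simulation is exact as long as nothing is lost. During that time every move to the right starts from a cell below $N$, when stack 2 stores a non-empty word, so restarting would lose a letter. Hence a round of width $N$ is never followed by a wider one. All widths are therefore at most $N$, and the program is bounded. ∎

**Theorem 3.** *For each fixed set of at least 11 agents, and each of $\mathbf{Loc}$, $\mathbf{K4}^\preceq$ and $\mathbf{S4}^\preceq$, satisfiability in finite models is undecidable. The formulas valid on the finite models of the logic are not recursively enumerable.*

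*Proof.* For a program $\Pi$ from Lemma 9, the formula $\varphi_\Pi$ uses 11 agents. By Corollary 2 it has a finite model if and only if $\Pi$ is bounded. This proves the first claim.

Harmony and truth can be checked in a finite model, so the finitely satisfiable formulas are recursively enumerable. If the finitely valid formulas were too, finite satisfiability would be decidable. ∎

## 7 Conclusion

The method of [2] extends to the combination of local reflexivity, transitivity and inclusion, and it still yields simple axioms. For S4, it is enough to say that "knows at least as much" is a preorder along which knowledge transfers. With an unbounded number of agents, however, adding this one local property raises the complexity of S4 from PSPACE to $\mathbf F_{\omega^\omega}$. With 11 agents, neither axioms nor effective inference rules can capture its finite models.

We do not claim that our numbers of agents are optimal. It remains open how few agents suffice for non-primitive recursive satisfiability, and whether finite satisfiability is decidable for two agents. It would also be interesting to know whether the upper bound extends to the comparisons between groups studied in [4].
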